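# A short proof of a corrected uniform convergence rate for the internal regression estimator with dependent data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yang and Hu (J. Inequal. Appl. 2016:142) state that the internal regression estimator has uniform error $O_P(a_n)+O(h^2)$ on interior compact sets, where $a_n=\sqrt{\ln n/(nh^d)}$ and $h=n^{-\theta/d}$. They assume moments of order $s>2$ and $\alpha$-mixing with a sufficiently large polynomial exponent $\beta$, and they allow every $\theta\in(0,1)$. We show that this statement is false, even for independent data, and we give a short proof of a corrected statement. Put $p=s(\beta+1)/(\beta+s)$. Under their hypotheses, the bound holds for every $\theta$ after one term is added, and it holds unchanged if $\theta<1-2/p$. For $\theta\ge d/(d+4)$ this threshold is sharp, in the sense that there is a counterexample whenever $\theta>1-2/p$. The proof needs no Bernstein-type inequality and no coupling. It quotes only the classical covariance inequalities.

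**MSC:** 62G05; 62G08

**Keywords:** internal estimator; $\alpha$-mixing; uniform convergence rate; maximal inequality; counterexample

## 1 Introduction

Let $(X_i,Y_i)\in R^d\times R$, $i\ge1$, be identically distributed observations, and let $m(x)=E(Y_1|X_1=x)$. When the density $f$ of $X_1$ is known, $m$ can be estimated by the internal estimator

$$\widehat m_n(x)=\frac1{nh^d}\sum_{i=1}^n\frac{Y_i}{f(X_i)}K\Big(\frac{x-X_i}{h}\Big),\tag{1.1}$$

where $K$ is a kernel and $h$ is a bandwidth. This estimator goes back to Mack and Müller [2]; see also Jones *et al.* [3]. We study it under the following dependence condition.

**Definition 1.1** Write $\mathcal F_a^b=\sigma((X_i,Y_i),a\le i\le b)$ and

$$\alpha(j)=\sup_{k\ge1}\ \sup_{A\in\mathcal F_1^k,\ B\in\mathcal F_{k+j}^\infty}|P(A\cap B)-P(A)P(B)|.$$

The observations are arithmetically $\alpha$-mixing with exponent $\beta>0$ if $\alpha(j)=O(j^{-\beta})$.

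Shen and Xie [4] proved uniform consistency of (1.1) for bounded responses and geometric mixing. Li, Yang and Hu [1] considered unbounded responses and arithmetic mixing. Their main result, Theorem 2.3 of [1], is as follows. Suppose that Assumptions 2.1-2.4 below hold, that $h=n^{-\theta/d}$ with $0<\theta<1$, and that

$$\beta>\max\Big\{\frac{s\theta d+3\theta s+sd+s-2\theta d-4\theta}{(1-\theta)(s-2)},\ \frac{2s-2}{s-2}\Big\}.\tag{1.2}$$

Then, for each compact set $S_f'$ in the interior of the support of $f$,

$$\sup_{x\in S_f'}|\widehat m_n(x)-m(x)|=O_P(a_n)+O(h^2),\qquad a_n=\sqrt{\frac{\ln n}{nh^d}}.\tag{1.3}$$

Their argument follows the scheme of Hansen [5]. The responses are truncated, the set $S_f'$ is covered by a fine grid, and the exponential inequality of Liebscher [6] is applied at each grid point. Related rates were obtained by Kristensen [7] for heterogeneous data and by Matsuoka and Torrent [8] for fixed designs.

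**This theorem cannot be proved as stated, because it is false.** When $h$ is small, a single large response violates (1.3). The faulty step is display (4.15) of [1], where a bound on the truncation error at a fixed $x$ is used for the supremum over $x$. We therefore prove a corrected theorem, under hypotheses weaker than those of [1], and we show by examples that the correction is needed. Section 2 states the results and identifies the parameter values that remain undecided. Section 3 compares the method with earlier work, and Section 4 contains the proofs.

Below, $\|x\|$ is the maximum norm on $R^d$, and $|I|$ is the cardinality of a finite set $I$. For a function $g$ on $R^d$ we write $\|g\|_\infty=\sup|g|$ and $\|g\|_1=\int|g(u)|\,du$. The constant $C$ may change from line to line, but it depends only on the quantities in the assumptions and on $S_f'$.

## 2 Results and discussion

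### 2.1 Some assumptions

The four assumptions are those of [1], with the same numbers.

**Assumption 2.1** The law of $((X_i,Y_i),(X_{i+j},Y_{i+j}))$ does not depend on $i$. For some $s>2$ and $A<\infty$,

$$E|Y_1|^s<\infty,\qquad \alpha(j)\le Aj^{-\beta},\qquad \beta\ge\frac{2s-2}{s-2}.\tag{2.1}$$

The density $f$ has compact support $S_f$, and $\inf_{S_f}f>0$. There are finite constants $B_0,B_1,j^*$ such that, for $u,u'\in S_f$ and $j\ge j^*$,

$$E(|Y_1|^s\,|\,X_1=u)f(u)\le B_0,\tag{2.2}$$

$$E(|Y_1Y_{j+1}|\,|\,X_1=u,X_{j+1}=u')f_j(u,u')\le B_1,\tag{2.3}$$

where $f_j$ is the density of $(X_1,X_{j+1})$.

**Assumption 2.2** $K$ is bounded and integrable.

**Assumption 2.3** On the interior $S_f^0$ of $S_f$, the function $m$ is twice differentiable with bounded second partial derivatives. The kernel $K$ is a symmetric probability density with $\int\|v\|^2K(v)\,dv<\infty$.

**Assumption 2.4** $K$ is Lipschitz on $R^d$.

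### 2.2 Main results

Moments and mixing enter the rates through the single exponent

$$p=\frac{s(\beta+1)}{\beta+s}\in(2,s).$$

We begin with a bound in expectation that is valid for all sample sizes.

**Theorem 2.1** *Let Assumptions* 2.1, 2.2 *and* 2.4 *hold with $\beta>d$. For $n\ge1$, $0<h\le1/2$ and $\ell=\ln(1/h)$,*

$$E\sup_{x\in S_f}|\widehat m_n(x)-E\widehat m_n(x)|\le C\Big\{\sqrt{\frac{\ell}{nh^d}}+\frac1{h^d}\Big(\frac\ell n\Big)^{1-1/p}\Big\}.\tag{2.4}$$

Now take $h=n^{-\theta/d}$ with $0<\theta<1$, and put

$$b_n=\frac1{h^d}\Big(\frac{\ln n}{n}\Big)^{1-1/p},\qquad \kappa_0=\max\Big\{\frac{1-\theta}2,\ 1-\theta-\frac{2\theta}d\Big\}.$$

Then

$$nh^db_n=n^{1/p+o(1)},\qquad nh^d(a_n+h^2)=n^{\kappa_0+o(1)}.\tag{2.5}$$

The next theorem is the corrected form of the main result of [1].

**Theorem 2.2** *Let Assumptions* 2.1-2.4 *hold with $\beta>d$, an inequality implied by* (1.2). *Let $h=n^{-\theta/d}$ with $0<\theta<1$, and let $S_f'\subset S_f^0$ be compact. Then*

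$$\sup_{x\in S_f'}|\widehat m_n(x)-m(x)|=O_P(a_n+b_n)+O(h^2).\tag{2.6}$$

*The rate* (1.3) *holds if $\kappa_0>1/p$, and hence if $\theta<1-2/p$. In particular, it holds under* (1.2) *whenever $s(1-\theta)\ge2+4/d$.*

The last theorem supplies the counterexamples.

**Theorem 2.3** *Let $s>2$, $\beta\ge(2s-2)/(s-2)$ and $h=n^{-\theta/d}$ with $0<\theta<1$. Let $K$ be any kernel allowed by Assumptions* 2.2-2.4. *Suppose that*

$$\text{(i)}\quad 0<\kappa<\frac1s\qquad\text{or}\qquad\text{(ii)}\quad\kappa=\frac{1-\theta}2<\frac1p.$$

*Then there are $\delta>0$ and a strictly stationary sequence satisfying Assumption* 2.1, *with $X_1$ uniform on $[0,1]^d$ and $m=0$, such that*

$$\liminf_{n\to\infty}P\Big(\sup_{x\in[1/4,3/4]^d}|\widehat m_n(x)|\ge\frac{n^{\kappa+\delta}}{nh^d}\Big)\ge2^{-d-1}.\tag{2.7}$$

*In case* (i) *the observations can be taken independent.*

### 2.3 Discussion

By (2.5) and Theorem 2.3(i), the rate (1.3) can fail whenever $\kappa_0<1/s$. Condition (1.2) does not prevent this, since independent data are mixing with every exponent. For instance, take $d=2$ and $\theta=1/3$, as in Section 2.3 of [1], and let $2<s<3$. The asserted rate is $n^{-1/3}\sqrt{\ln n}$, whereas the error is at least $n^{-1/3+\delta}$ with probability bounded away from zero. If $\theta>1-1/s$, even uniform consistency can fail.

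Suppose that $\theta\ge d/(d+4)$, a range that includes the usual bandwidth $h=n^{-1/(d+4)}$. Then $\kappa_0=(1-\theta)/2$. Hence the theorem of [1] is true for $\theta<1-2/p$ and false for $\theta>1-2/p$. For the centered statement $\sup_{S_f'}|\widehat m_n-E\widehat m_n|=O_P(a_n)$, the same dichotomy holds on all of $0<\theta<1$, because $E\widehat m_n=0$ in our examples.

We leave (1.3) undecided in two cases. One is the boundary $\kappa_0=1/p$. The other is the strip $1/s\le\kappa_0<1/p$ when $\theta<d/(d+4)$, where $h^2$ dominates $a_n$. The bound (2.6) holds in both.

The pointwise rate in Theorem 2.2 of [1] needs no correction. Lemma 4.2 below, with $\tau=\infty$, gives $\operatorname{Var}\widehat m_n(x)\le C/(nh^d)$. Under Assumptions 2.1-2.3, Chebyshev's inequality and (4.7) then give the error $O_P((nh^d)^{-1/2})+O(h^2)$ at each $x\in S_f^0$.

## 3 Conclusion

The simplification comes from Lemma 4.3. The usual argument applies a Bernstein-type inequality for mixing sums at each grid point and adds up the remainders. Lemma 4.3 treats all the sums together, using only $\ln(1+t)\le t$ and the covariance inequality for bounded variables. Its mixing remainder depends on how much the summands overlap, and not on how many sums there are. One dyadic series then gives Theorem 2.1. This removes the quoted exponential inequality, the choice of mesh and the union bound, and it replaces the first bound in (1.2) by $\beta>d$.

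Several ingredients come from earlier work. Lemma 4.2 is the variance argument of [5] and [1], written for a general function, and the bias bound is the standard one, as in [4]. The logarithmic potential in Lemma 4.3 is that of exponential weights [9]; Abélès *et al.* [10] apply such online learning methods to mixing data. Rio [11] uses random signs to sum variances over the cells of a partition, and we use them in the same way for covariances. The exponent $p$ occurs in his Fuk-Nagaev inequality [11], and long runs of large values are a familiar source of lower bounds under mixing. The dyadic series is a simple case of chaining with brackets [12]. Dedecker *et al.* [13] recently developed such chaining for geometric $\alpha$-mixing, starting from a Bernstein inequality.

Finally, the first term of (2.4) dominates exactly when $h^d\ge(\ell/n)^{1-2/p}$. This has the form of the bandwidth condition of Einmahl and Mason [14] for independent data, with $p$ in place of $s$.

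## 4 Some lemmas and the proofs of the main results

**Lemma 4.1** (Hall and Heyde [15], Theorem A.5 and Corollary A.2) *Let $\xi$ be $\mathcal F_1^k$-measurable and let $\eta$ be $\mathcal F_{k+j}^\infty$-measurable. If $|\xi|\le c_1$ and $|\eta|\le c_2$, then $|\operatorname{Cov}(\xi,\eta)|\le4c_1c_2\alpha(j)$. If both have finite moments of order $s>2$, then*

$$|\operatorname{Cov}(\xi,\eta)|\le8\alpha(j)^{1-2/s}(E|\xi|^s)^{1/s}(E|\eta|^s)^{1/s}.$$

For $0<\tau\le\infty$ and a bounded integrable Borel function $g$ on $R^d$, put

$$W_i(g)=\frac{Y_i\mathbf 1\{|Y_i|\le\tau\}}{f(X_i)}\,g(X_i),\qquad S(g)=\sum_{i=1}^n\big(W_i(g)-EW_i(g)\big).$$

A *block* is a finite set of consecutive indices. No constant $C$ below depends on $\tau$ or $g$.

**Lemma 4.2** *Under Assumption* 2.1, *every block $I$ satisfies*

$$\operatorname{Var}\Big(\sum_{i\in I}W_i(g)\Big)\le C|I|\,\|g\|_\infty\|g\|_1.$$

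*Proof* By homogeneity, we may assume that $\|g\|_\infty=1$ and $v=\|g\|_1>0$. Condition (2.2), Jensen's inequality and the lower bound on $f$ give $E|W_1(g)|^r\le Cv$ for $r=1,2,s$. Hence $\gamma_j=\operatorname{Cov}(W_1(g),W_{j+1}(g))$ satisfies $|\gamma_j|\le Cv$ for all $j\ge0$.

For $j\ge j^*$, condition (2.3) gives $|\gamma_j|\le Cv^2$, while Lemma 4.1 and (2.1) give $|\gamma_j|\le Cj^{-(2-2/s)}v^{2/s}$. Together these say that $|\gamma_j|\le Cv^2\varphi(jv)$, where $\varphi(t)=\min\{1,t^{-(2-2/s)}\}$ is nonincreasing and integrable on $(0,\infty)$. Therefore

$$\sum_{j\ge0}|\gamma_j|\le Cj^*v+Cv\int_0^\infty\varphi(t)\,dt\le Cv.$$

The variance is at most $2|I|\sum_{j\ge0}|\gamma_j|$. □

**Lemma 4.3** *Assume that $\alpha(j)\le Aj^{-\beta}$. Let $G$ be a finite indexed family of functions, and let $b,M,\sigma>0$ be such that, for all $i$, all $g\in G$ and all blocks $I$,*

$$|W_i(g)|\le b,\qquad\sum_{g\in G}|W_i(g)|\le M,\qquad\operatorname{Var}\Big(\sum_{i\in I}W_i(g)\Big)\le\sigma^2|I|.$$

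*Then, for every $\lambda>0$,*

$$E\max_{g\in G}|S(g)|\le\frac{2\ln(2|G|)}\lambda+\lambda n\sigma^2+CnM(\lambda b)^\beta,\tag{4.1}$$

*where $C$ depends only on $A$ and $\beta$.*

*Proof* If $\lambda b>1/2$, the claim follows from $|S(g)|\le2nM$. Otherwise put $q=\lfloor1/(2\lambda b)\rfloor$, so that $q\ge1/(4\lambda b)$. From now on, $g$ ranges over the $2|G|$ functions obtained by adjoining the negatives of the members of $G$.

Split $\{1,\dots,n\}$ into successive blocks $I_1,\dots,I_J$ of length $q$, the last possibly shorter. Let $T_j(g)=\sum_{i\in I_j}(W_i(g)-EW_i(g))$, so that $|\lambda T_j(g)|\le1$. Define

$$\Phi_j=\ln\sum_g\exp\big\{\lambda\big(T_j(g)+T_{j-2}(g)+\cdots\big)\big\},\qquad -1\le j\le J,$$

where terms with nonpositive index are zero. Then $\Phi_{-1}=\Phi_0=\ln(2|G|)$ and

$$\lambda\max_g|S(g)|\le\Phi_J+\Phi_{J-1}.\tag{4.2}$$

Fix $j\ge1$, and set

$$\pi_g=\exp\big\{\lambda\big(T_{j-2}(g)+T_{j-4}(g)+\cdots\big)-\Phi_{j-2}\big\},\qquad\eta_g=e^{\lambda T_j(g)}-1.$$

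The $\pi_g$ are positive and sum to one, so

$$\Phi_j-\Phi_{j-2}=\ln\Big(1+\sum_g\pi_g\eta_g\Big)\le\sum_g\pi_g\eta_g.\tag{4.3}$$

For $|t|\le1$ we have $e^t-1\le t+t^2$ and $|e^t-1|\le2|t|$. Thus

$$E\eta_g\le\lambda^2\sigma^2|I_j|,\qquad\sum_g|\eta_g|\le8\lambda M|I_j|.$$

Let $E_\varepsilon$ denote the average over all choices of signs $\varepsilon_g=\pm1$. The $\pi_g$ depend only on the blocks up to $I_{j-2}$, and the $\eta_g$ depend only on $I_j$. By the first part of Lemma 4.1,

$$\sum_g\operatorname{Cov}(\pi_g,\eta_g)=E_\varepsilon\operatorname{Cov}\Big(\sum_g\varepsilon_g\pi_g,\ \sum_g\varepsilon_g\eta_g\Big)\le32\lambda M|I_j|\alpha(q).$$

Taking expectations in (4.3) now gives

$$E(\Phi_j-\Phi_{j-2})\le\big(\lambda^2\sigma^2+32\lambda M\alpha(q)\big)|I_j|.$$

Sum over $j$, and use (4.2) and $\alpha(q)\le A(4\lambda b)^\beta$. □

*Proof of Theorem* 2.1 We may assume that $K\ge0$, by treating its positive and negative parts separately. Write $K_x(u)=K((x-u)/h)$ and

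$$\Delta=nh^d\,E\sup_{x\in S_f}|\widehat m_n(x)-E\widehat m_n(x)|.$$

Let $0<\tau<\infty$. Since $K$ and $1/f(X_i)$ are bounded, and $E|Y_1|\mathbf 1\{|Y_1|>\tau\}\le C\tau^{1-s}$,

$$\Delta\le E\sup_{x\in S_f}|S(K_x)|+Cn\tau^{1-s}.\tag{4.4}$$

For $k\ge0$, call the sets $2^{-k}h(z+[0,1)^d)$, $z\in\mathbb Z^d$, the cubes of level $k$. For such a cube $Q$, put $K_Q(u)=\inf_{x\in Q}K_x(u)$. Let $g_Q=K_Q$ if $k=0$. If $k\ge1$, let $g_Q=K_Q-K_{Q'}$, where $Q'$ is the cube of level $k-1$ containing $Q$. Then $0\le g_Q\le K_x$ for every $x\in Q$, and

$$\|g_Q\|_\infty\le C2^{-k},\qquad\|g_Q\|_1\le Ch^d,\qquad\sum_{Q\text{ of level }k}g_Q(u)\le\frac{\int K_x(u)\,dx}{(2^{-k}h)^d}\le C2^{kd}.\tag{4.5}$$

The first bound holds because $K$ is bounded and Lipschitz, and the other two follow from $g_Q\le K_x$.

Let $Q_k(x)$ be the cube of level $k$ containing $x$. The series $\sum_kg_{Q_k(x)}$ telescopes and converges uniformly to $K_x$. Hence

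$$\sup_{x\in S_f}|S(K_x)|\le\sum_{k\ge0}\max_{g\in G_k}|S(g)|,$$

where $G_k$ is the family of the $g_Q$ indexed by the cubes of level $k$ that meet $S_f$. Since $S_f$ is bounded, $\ln(2|G_k|)\le C(k+1)\ell$. By (4.5) and Lemma 4.2, Lemma 4.3 applies to $G_k$ with

$$b=C\tau2^{-k},\qquad M=C\tau2^{kd},\qquad\sigma^2=C2^{-k}h^d.$$

Using it with $(k+1)^3\lambda$ in place of $\lambda$, we get

$$E\max_{g\in G_k}|S(g)|\le C\Big\{\frac{\ell}{(k+1)^2\lambda}+\frac{(k+1)^3}{2^k}\lambda nh^d+\frac{(k+1)^{3\beta}}{2^{k(\beta-d)}}\,n\tau^{\beta+1}\lambda^\beta\Big\}.$$

The right side is summable in $k$ because $\beta>d$. Choose $\tau=\lambda^{-\beta/(\beta+s)}$, so that $\tau^{\beta+1}\lambda^\beta=\tau^{1-s}=\lambda^{p-1}$. Then (4.4) yields

$$\Delta\le C\big(\ell/\lambda+\lambda nh^d+n\lambda^{p-1}\big).\tag{4.6}$$

For $\lambda=\min\{(\ell/(nh^d))^{1/2},(\ell/n)^{1/p}\}$, each of the three terms is at most $\ell/\lambda$. Dividing by $nh^d$ gives (2.4). □

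*Proof of Theorem* 2.2 Extend $m$ by zero outside $S_f$. It is bounded, by (2.2) and the lower bound on $f$. Choose $r>0$ such that the closed $r$-neighborhood of $S_f'$ lies in $S_f^0$. For $x\in S_f'$ and every $w\in R^d$,

$$|m(x+w)+m(x-w)-2m(x)|\le C\|w\|^2.$$

This follows from Taylor's formula if $\|w\|\le r$, and from boundedness otherwise. Since $E\widehat m_n(x)=\int K(v)m(x-hv)\,dv$ and $K$ is a symmetric density,

$$\sup_{x\in S_f'}|E\widehat m_n(x)-m(x)|\le Ch^2\int\|v\|^2K(v)\,dv\le Ch^2.\tag{4.7}$$

Theorem 2.1 and Markov's inequality now give (2.6). If $\kappa_0>1/p$, then $b_n=o(a_n)$ or $b_n=o(h^2)$ by (2.5), and (1.3) follows.

It remains to check the two assertions about (1.2). Adding one to its first bound gives

$$\beta+1>\frac{(s-1)(d+2)(1+\theta)+d(1-\theta)}{(1-\theta)(s-2)}>\frac{d+2}{1-\theta}.$$

In particular $\beta>d$. If also $s(1-\theta)\ge2+4/d$, then

$$\frac1p<\frac1s+\frac1{\beta+1}<\frac{d(1-\theta)}{2(d+2)}+\frac{1-\theta}{d+2}=\frac{1-\theta}2\le\kappa_0.\qquad\square$$

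*Proof of Theorem* 2.3 Put $D=[1/4,3/4]^d$, and fix $v_0$ with $K(v_0)>0$. Take mutually independent variables $R_t,\varepsilon_t,Z_t,U_t$, $t\in\mathbb Z$. Here $\varepsilon_t$ is a fair sign, $Z_t$ and $U_t$ are uniform on $[0,1)^d$, and $P(R_t>u)=u^{-r}$ for $u\ge1$, with $r$ chosen below.

Let $T$ be the index of the largest of $R_1,\dots,R_n$. Then $T$ is uniform on $\{1,\dots,n\}$, and $R_T=n^{1/r+o_P(1)}$ because $P(R_T\le u)=(1-u^{-r})^n$. For large $n$, the point $x_n=Z_T+hv_0$ lies in $D$ with probability $2^{-d}$.

*Case* (i). Choose $\delta>0$ and $r$ with $1/r=\kappa+2\delta<1/s$, and let $(X_i,Y_i)=(Z_i,\varepsilon_iR_i)$. Then $m=0$, and Assumption 2.1 holds by independence and $r>s$.

Given all variables other than the signs, $nh^d\widehat m_n(x_n)$ is a linear combination of independent fair signs. The coefficient of $\varepsilon_T$ is $K(v_0)R_T=n^{\kappa+2\delta+o_P(1)}$. Whatever the other signs are, at least one value of $\varepsilon_T$ makes the absolute value of the combination at least this coefficient. This proves (2.7).

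*Case* (ii). We replace the single large response by a run of responses at nearby design points. Let $r=\beta+1$, and define $\gamma$ and $\rho$ by

$$1+\gamma=(\kappa+2\delta)r,\qquad\rho=(\theta+\delta)r.$$

We have $\kappa<1/p=(1+\beta/s)/r$ and $2\gamma+\rho=\beta-1+5\delta r$. So we can choose $\delta>0$ small enough that

$$s\gamma<\beta,\qquad2\gamma+\rho<\beta.\tag{4.8}$$

Say that $t$ *covers* $i$ if $t\le i<t+R_t$. Each $i$ covers itself, and almost surely it is covered by only finitely many $t$, since $ER_0<\infty$. Among these, let $c(i)$ be the one with the largest $R_t$. Define the strictly stationary sequence

$$X_i=Z_{c(i)}+R_{c(i)}^{-\rho/d}U_i\pmod 1,\qquad Y_i=\varepsilon_{c(i)}R_{c(i)}^\gamma.$$

Then $X_i$ is uniform and independent of the symmetric variable $Y_i$.

We first verify Assumption 2.1. For every $a<\beta$,

$$ER_{c(1)}^a\le\sum_{j\ge0}ER_0^a\mathbf 1\{R_0>j\}\le2ER_0^{a+1}<\infty.$$

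By (4.8), $E|Y_1|^s<\infty$, so (2.2) holds and $m=0$. Let $j\ge1$. Given all the $R_t$, the pair $(X_1,X_{j+1})$ has density $1$ if $c(1)\ne c(j+1)$, and density at most $R_{c(1)}^\rho$ otherwise. The left side of (2.3) is therefore at most $EY_1^2+ER_{c(1)}^{2\gamma+\rho}$, which is finite by (4.8).

For the mixing rate, rebuild $(X_i,Y_i)_{i\ge j}$ using only the indices $t\ge1$. The rebuilt sequence is independent of $(X_i,Y_i)_{i\le0}$. It equals the original unless some $t\le0$ covers $j$, and

$$P(\text{some }t\le0\text{ covers }j)\le\sum_{u\ge j}u^{-\beta-1}\le Cj^{-\beta}.\tag{4.9}$$

Hence $\alpha(j)\le Cj^{-\beta}$.

By (4.9), almost surely only finitely many positive indices are covered by some $t\le0$. With probability tending to one, $T$ exceeds all of them and $T+R_T\le n$. Then $c(i)=T$ for all the $\lceil R_T\rceil$ indices $i$ covered by $T$.

Moreover, $R_T^{-\rho/d}=n^{-(\theta+\delta)/d+o_P(1)}=o_P(h)$. Thus, on $\{x_n\in D\}$ and outside an event of vanishing probability, no reduction modulo $1$ occurs for these indices, and each has $K((x_n-X_i)/h)\ge K(v_0)/2$. The coefficient of $\varepsilon_T$ in $nh^d\widehat m_n(x_n)$ is then at least

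$$\tfrac12K(v_0)R_T^{1+\gamma}=n^{\kappa+2\delta+o_P(1)}.$$

Conditioning on all variables other than the signs, as in case (i), gives (2.7). □

## References

1. Li, X, Yang, W, Hu, S: Uniform convergence of estimator for nonparametric regression with dependent data. J. Inequal. Appl. **2016**, 142 (2016)
2. Mack, YP, Müller, HG: Derivative estimation in nonparametric regression with random predictor variable. Sankhya, Ser. A **51**, 59-72 (1989)
3. Jones, MC, Davies, SJ, Park, BU: Versions of kernel-type regression estimators. J. Am. Stat. Assoc. **89**, 825-832 (1994)
4. Shen, J, Xie, Y: Strong consistency of the internal estimator of nonparametric regression with dependent data. Stat. Probab. Lett. **83**, 1915-1925 (2013)
5. Hansen, BE: Uniform convergence rates for kernel estimation with dependent data. Econom. Theory **24**, 726-748 (2008)
6. Liebscher, E: Estimation of the density and the regression function under mixing conditions. Stat. Decis. **19**, 9-26 (2001)
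7. Kristensen, D: Uniform convergence rates of kernel estimators with heterogeneous dependent data. Econom. Theory **25**, 1433-1445 (2009)
8. Matsuoka, DH, Torrent, HS: Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681 (2026)
9. Cesa-Bianchi, N, Lugosi, G: Prediction, Learning, and Games. Cambridge University Press, Cambridge (2006)
10. Abélès, B, Clerico, E, Neu, G: Generalization bounds for mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600 (2024)
11. Rio, E: Asymptotic Theory of Weakly Dependent Random Processes. Springer, Berlin (2017)
12. Ossiander, M: A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab. **15**, 897-919 (1987)
13. Dedecker, J, Kroll, M, Merlevède, F, Wendler, M: The empirical process of strongly mixing data. arXiv:2612.26461 (2026)
14. Einmahl, U, Mason, DM: Uniform in bandwidth consistency of kernel-type function estimators. Ann. Stat. **33**, 1380-1403 (2005)
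15. Hall, P, Heyde, CC: Martingale Limit Theory and Its Application. Academic Press, New York (1980)
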